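# Twenty-One States Are Necessary and Sufficient for an Observability-Preserving, IMU-Driven Linear Lift of Inertial Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathrm{SE}_5(3)$ observer of Benahmed, Berkane and Hamel rests on a 15-state linear model of bias-free inertial navigation. That model can be unobservable when the navigation problem is observable. We determine the cost of removing this gap among smooth, time-independent lifts whose linear dynamics are driven only by the Inertial Measurement Unit (IMU). We construct a 21-state lift that, for bounded motions and all the outputs treated by those authors, is uniformly observable exactly when the nine-state linearization is. Its Kalman filter then converges globally and exponentially. Conversely, every nonconstant lift in this class with at most 20 states is unobservable on some periodic, uniformly observable motion aided by GPS position alone. This remains true when every linear pseudo-measurement implied by the current fix is used. The same failure occurs in any dimension if the state matrix does not depend on the accelerometer.

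## I. Introduction

An aided inertial navigation system estimates attitude, position and velocity from an IMU and from sensors such as GPS receivers, magnetometers and stereo cameras. The invariant extended Kalman filter converges locally when its nine-state linearization is uniformly observable [2]. Constructive observers achieve almost global convergence for particular sensors, including position sensors [3].

Another route to global convergence is to lift the state to a larger vector with exactly linear dynamics and run a Kalman filter on it. The underlying theory is that of state-affine immersions [4]. Building on [5], [6], Benahmed, Berkane and Hamel [1] use five vectors, grouped in $\mathrm{SE}_5(3)$, to treat many sensors at once; see also [7]. Their observer is almost globally stable if a 15-state linear system is uniformly observable. They note that this hypothesis is stronger than the navigation problem requires, and suggest relaxing it with pseudo-measurements derived from $RR^\top=I$.

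Liu and Shen [8] study this observability gap for outputs with constant reference vectors and give conditions under which it vanishes. One remedy they use is the classical cross product of two measured vectors, also found in [9]. It is unavailable when the only output is one position fix. Berkane [10] gives exact tests for uniform observability of given linear models, including lifted ones. To our knowledge, no earlier work bounds from below the dimension of all observability-preserving lifts of inertial navigation.

In this paper we show that, for time-independent lifts driven by the IMU, the least dimension is 21. The construction adds two vectors to the five of [1]. The lower bound assumes neither that the lift is polynomial nor that it contains the states of [1]. Its proof classifies the linear identities that a position fix can impose on a small lift, and then builds a signed mixture of trajectories that cancels them all.

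## II. Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $e_1,e_2,e_3$ for the standard basis, and $[x]_\times$ for the matrix of $y\mapsto x\times y$. Every $L\in\mathbb R^{3\times3}$ has a unique decomposition
$$L=\tfrac13\operatorname{tr}(L)I+[\psi(L)]_\times+S(L),$$
with $S(L)$ symmetric and traceless. The partial Jacobians of $h(p,v)$ are $\partial_ph$ and $\partial_vh$. A subset of $\mathbb R^3$ is *generic* if it is the complement of the zero set of a nonzero polynomial. Integrals over $\mathrm{SO}(3)$ use the Haar probability measure.

## III. Problem Formulation

### A. Kinematic Model

The state $X=(R,p,v)\in\mathcal X:=\mathrm{SO}(3)\times\mathbb R^3\times\mathbb R^3$ obeys
$$\dot R=R[\omega]_\times,\qquad \dot p=v,\qquad \dot v=g+Ra. \tag{1}$$
The IMU measures $\omega$ and $a$ without bias or noise, and gravity $g\ne0$ is constant. Put $u=g/|g|$. A plane is *vertical* if it is parallel to $g$. A *motion* is a solution on $[0,\infty)$ with $\omega,a,p,v$ continuous and bounded.

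**Assumption 1 (Generic Outputs).** Finitely many relations
$$y_i(t)=R^\top\big(\xi_i(t)-\gamma_ip-\beta_iv\big) \tag{2}$$
are available. The scalars $\gamma_i,\beta_i$ are known constants. The signals $y_i,\xi_i$ are known, continuous and bounded.

This covers all four output types of [1].

| Sensor | $\xi_i$ | $y_i$ | $(\gamma_i,\beta_i)$ |
|---|---|---|---|
| Landmark or known direction | known | measured | $(1,0)$ or $(0,0)$ |
| Inertial position | measured | lever arm | $(1,0)$ |
| Inertial velocity | measured | $0$ | $(0,1)$ |
| Body velocity | $0$ | measured | $(0,-1)$ |

By *GPS alone* we mean one inertial position output with zero lever arm.

### B. Objective

**Definition 1 (Uniform Observability).** A pair $(A(t),C(t))$ is uniformly observable (UO) if there are $\delta,\mu>0$ such that every solution of $\dot x=Ax$ satisfies
$$\frac1\delta\int_t^{t+\delta}|Cx|^2d\tau\ge\mu|x(t)|^2\qquad\text{for all }t\ge0.$$

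Perturb a motion by $([\theta]_\times R,\ \theta\times p+\rho,\ \theta\times v+\nu)$. To first order, the perturbation and the output residuals, expressed in the inertial frame, are
$$\dot\theta=0,\quad\dot\rho=\nu,\quad\dot\nu=g\times\theta,\qquad \xi_i\times\theta-\gamma_i\rho-\beta_i\nu. \tag{3}$$
We call the *motion* UO if (3) is UO.

**Definition 2 (Lift).** A lift of order $N$ is a nonconstant smooth map $\Phi:\mathcal X\to\mathbb R^N$ such that, along every solution of (1),
$$\tfrac{d}{dt}\Phi(X)=A(\omega,a)\Phi(X)+A_0(\omega,a), \tag{4}$$
with $A$ and $A_0$ continuous.

**Definition 3 (Valid Output).** A pair $(C(t),\mathbf y(t))$, with any number of rows, is a valid output if $C(t)\Phi(X')=\mathbf y(t)$ for every $X'\in\mathcal X$ that satisfies (2) at time $t$. A lift is *lossless* for a set of sensors if, on every UO motion, some valid output makes $(A,C)$ UO.

Valid outputs include every pseudo-measurement that is linear in the lifted state and follows from the current data and the constraints defining $\mathrm{SO}(3)$. Our objective is the least order of a lossless lift.

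## IV. Main Result

We first explain the failure of the 15-state lift. We then construct a lossless lift of order 21 and show that no smaller one exists.

### A. Motivation

Let $E=R^\top$, $x_p=R^\top p$ and $x_v=R^\top v$. Then
$$\begin{aligned}
\dot E&=-[\omega]_\times E, & \dot x_p&=-\omega\times x_p+x_v,\\
\dot x_v&=-\omega\times x_v+Eg+a,\qquad & y_i&=E\xi_i-\gamma_ix_p-\beta_ix_v.
\end{aligned} \tag{5}$$
Up to ordering and signs, this is the pair whose uniform observability is assumed in [1, Theorem 1].

Take GPS alone and a motion in a vertical plane with unit normal $n$. Let $\Sigma=I-2nn^\top$. Since $\Sigma g=g$ and $\Sigma v=v$, the mirror image
$$(E,x_p,x_v)=(R^\top\Sigma,\ R^\top\Sigma p,\ R^\top v)$$
also satisfies (5). It satisfies $EE^\top=I$ as well, so the orthogonality constraint does not exclude it. We need an identity that detects orientation.

### B. A Lift With Seven Vectors

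Add the states $x_p'=R^\top(u\times p)$ and $x_v'=R^\top(u\times v)$. Their components are linear combinations of entries of the adjoint matrix of $\mathrm{SE}_2(3)$. Rotations preserve cross products and $u\times g=0$, so
$$\begin{aligned}
\dot x_p'&=-\omega\times x_p'+x_v',\\
\dot x_v'&=-\omega\times x_v'+(Eu)\times a,\\
0&=E(u\times\xi_i)-\gamma_ix_p'-\beta_ix_v'-(Eu)\times y_i.
\end{aligned} \tag{6}$$
Equations (5) and (6) define a lift of order 21 with a valid output $(C,\mathbf y)$. Its Kalman filter is
$$\begin{aligned}
\dot{\hat x}&=A\hat x+A_0+PC^\top Q(\mathbf y-C\hat x),\\
\dot P&=AP+PA^\top-PC^\top QCP+V.
\end{aligned} \tag{7}$$
Here $P(0)$ is positive definite, and $Q,V$ are continuous, bounded and uniformly positive definite. Let $\hat R$ be any rotation nearest to $\hat E^\top$, and put $\hat p=\hat R\hat x_p$ and $\hat v=\hat R\hat x_v$.

### C. Uniform Observability and Global Convergence

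On the window $[t,t+\delta]$, write $\sigma=\tau-t$ and
$$\zeta_i(\tau)=\xi_i(\tau)-\tfrac12\gamma_ig\sigma^2-\beta_ig\sigma.$$
Define the positive semidefinite $3\times3$ matrix $M(t,\delta)$ by
$$w^\top Mw=\min_\ell\ \frac1\delta\int_t^{t+\delta}\sum_i\big(w\cdot\zeta_i-\gamma_i\ell-\beta_i\dot\ell\big)^2d\tau, \tag{8}$$
where $\ell$ ranges over scalar affine functions of $\tau$. Let $\lambda_1\le\lambda_2\le\lambda_3$ be its eigenvalues.

**Lemma 1.** Consider a motion under Assumption 1, with some $\gamma_i\neq0$.

1. The 15-state system (5) is UO if and only if $\inf_t\lambda_1(t,\delta)>0$ for some $\delta$.
2. The linearization (3) is UO if and only if $\inf_t\lambda_2(t,\delta)>0$ for some $\delta$.
3. The 21-state system (5)–(6) is UO if and only if $\inf_t\lambda_2(t,\delta)>0$ for some $\delta$.

*Proof:* See Appendix A. ∎

The five-vector model thus needs three excited directions, while the navigation problem and the seven-vector model need two.

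**Theorem 1.** Under Assumption 1, the system (5)–(6) is UO if and only if the motion is UO. In that case, for every initial value of $\hat x$ in (7), the errors $\hat R-R$, $\hat p-p$ and $\hat v-v$ converge to zero exponentially.

*Proof:* See Appendix B. ∎

### D. Lower Bound on the Order

Let $\Phi$ be any lift, and let $F$ be the span of its components and the constant $1$. Let $\mathcal V_j$ be the real irreducible representation of $\mathrm{SO}(3)$ of dimension $2j+1$, with action $R\cdot x$ and an invariant inner product. Thus $\mathcal V_0=\mathbb R$, $\mathcal V_1=\mathbb R^3$, and $\mathcal V_2$ consists of the symmetric traceless matrices.

For a polynomial map $h:\mathbb R^6\to\mathcal V_j$ and $x\in\mathcal V_j$, put $\varphi_{h,x}(R,p,v)=\langle h(p,v),R\cdot x\rangle$. Define
$$\begin{aligned}
\mathcal P_j&=\{h:\varphi_{h,x}\in F\text{ for all }x\},\qquad m_j=\dim\mathcal P_j,\\
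Z_j(\eta)&=\{h\in\mathcal P_j:h(\eta,\cdot)\equiv0\}.
\end{aligned}$$
Let $H=v\cdot\partial_p+g\cdot\partial_v$ be the derivative along free fall.

**Lemma 2.** Every lift has the following properties.

(a) The functions $\varphi_{h,x}$ with $h\in\mathcal P_j$, $j\ge0$, span $F$. Those with $h\in Z_j(\eta)$ span the elements of $F$ that vanish on $\{p=\eta\}$. Moreover,
$$m_0+3m_1+5m_2+7m_3+\dots\le N+1,\qquad m_0\ge1. \tag{9}$$

(b) $H\mathcal P_j\subset\mathcal P_j$. If $h\in\mathcal P_j$ and $\pi:\mathcal V_1\otimes\mathcal V_j\to\mathcal V_k$ is linear and equivariant, then $\pi(\partial_ph)$ and $\pi(\partial_vh)$ belong to $\mathcal P_k$.

*Proof:* See Appendix C. ∎

In particular, for derivatives in either $p$ or $v$, gradients of elements of $\mathcal P_0$ lie in $\mathcal P_1$. For $h\in\mathcal P_1$, we have $\operatorname{div}h\in\mathcal P_0$, $\operatorname{curl}h\in\mathcal P_1$ and $S(\partial h)\in\mathcal P_2$. The operations in $v$ also preserve vanishing on $\{p=\eta\}$.

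The next proposition shows that a position fix imposes, apart from identities independent of $R$, at most one vector identity on a small lift.

**Proposition 1.** Suppose that $N\le20$, or that $A$ does not depend on $a$. There is a generic set $U$ on which $Z_j(\eta)=0$ for all $j\ge2$, and one of the following holds.

- **(I)** $Z_1(\eta)=0$ on $U$.
- **(II)** There is a fixed matrix $L\ne0$ such that $L(p-\eta)$ spans $Z_1(\eta)$ on $U$. The space $W$ of constant fields in $\mathcal P_1$ contains $\psi(L)$ and the range of $L$.
- **(III)** There are linearly independent matrices $L,L'$ such that $L(p-\eta)$ spans $Z_1(\eta)$ on a nonempty relatively open subset $\Omega\subset U$ of a vertical plane, and $L'p+c'\in\mathcal P_1$ for some $c'$.

*Proof:* See Appendix D. ∎

**Theorem 2.** Let $\Phi$ be a lift with $N\le20$, or a lift of any order whose matrix $A$ does not depend on $a$. Take GPS alone. There are a smooth periodic UO motion in a vertical plane and a solution of $\dot{\tilde x}=A\tilde x$ such that
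$$\inf_{t\ge0}|\tilde x(t)|>0,\qquad C(t)\tilde x(t)=0\quad\text{for all }t\text{ and every valid output.}$$

*Proof:* See Appendix E. ∎

On this motion, $\Phi(X)+\epsilon\tilde x$ solves $\dot{\hat x}=A\hat x+A_0+K(t)(\mathbf y-C\hat x)$ for every gain $K$ and every $\epsilon$. The estimate of the lifted state therefore fails to converge even locally. The second alternative covers every state matrix of the form $\bar A\otimes I-I\otimes[\omega]_\times$ with constant $\bar A$, as used in [1], however many vectors are added.

**Corollary 1.** For GPS alone, the least order of a lossless lift in the sense of Definitions 2 and 3 is 21. One lift of that order is lossless for every set of sensors satisfying Assumption 1.

## V. Example

The gap also affects motions that are only nearly planar. Take GPS alone, $u=e_3$, and a vehicle moving back and forth along a line with a small sway:
$$p(t)=(\sin t)\,e_1+\kappa(\sin2t)\,e_2,\qquad|\kappa|\le1.$$

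The homogeneous part of (5) has the unit-norm solution $E=R^\top e_2e_2^\top$, $x_p=x_v=0$. Its output has norm $|\kappa\sin2t|$. For the 15-state model, the constant $\mu$ of Definition 1 is therefore at most $\kappa^2$, for every window length.

For $w$ in the span of $e_1$ and $e_3$, the form $w^\top M(t,2\pi)w$ does not depend on $\kappa$. It is positive for $w\ne0$, because no nontrivial combination of $\sin\tau$ and $\sigma^2$ is affine. It is also continuous and periodic in $t$. Hence $\lambda_2$ is bounded below uniformly in $t$ and $\kappa$. By the estimates in Appendix A, the 21-state model has a constant $\mu>0$ that is independent of $\kappa$.

## VI. Conclusion

Among time-independent linear lifts driven by the IMU, linear pseudo-measurements cannot close the observability gap of the $\mathrm{SE}_5(3)$ design. Closing it requires at least 21 states and a state matrix that depends on the accelerometer. Two additional body-frame vectors suffice.

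The lower bound concerns observability of the linear model. It does not cover nonlinear corrections or reconstruction steps, lifts that depend explicitly on time, or process models that contain the aiding measurements. Sensor biases and the effect of noise on the matrices in (6) are not treated here.

## Appendix

### A. Proof of Lemma 1

Take a solution of the homogeneous part of (5)–(6). Multiply its blocks $E,x_p,x_v,x_p',x_v'$ on the left by the true $R(\tau)$, and call the results $D,\rho,\nu,\rho',\nu'$. Then
$$\dot D=0,\quad\dot\rho=\nu,\quad\dot\nu=Dg,\quad\dot\rho'=\nu',\quad\dot\nu'=Du\times(\dot v-g).$$
Hence, for affine functions $\ell,\ell'$ with values in $\mathbb R^3$,
$$\rho=\tfrac12Dg\sigma^2+\ell,\qquad\rho'=Du\times(p-\tfrac12g\sigma^2)+\ell'.$$
By (2) and $u\times\xi_i=u\times\zeta_i$, the rotated outputs are
$$D\zeta_i-\gamma_i\ell-\beta_i\dot\ell,\qquad D'\zeta_i-\gamma_i\ell'-\beta_i\dot\ell', \tag{10}$$
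where $D'=D[u]_\times-[Du]_\times$. System (5) has only the first family of outputs. System (3) is its restriction to $D=-[\theta]_\times$.

The map $\ell\mapsto(\gamma_i\ell+\beta_i\dot\ell)_i$ is injective because some $\gamma_i\neq0$, and it is the same on every window. The functions $\zeta_i,p,v$ are bounded uniformly in $t$. Therefore, if the output energy bounds $|D|^2$, it also bounds the squared norms of $\ell$, $\ell'$ and the initial state. So each system is UO exactly when, for some $\delta$, its output energy minimized over the affine functions is uniformly positive definite in $D$.

For (5), applying (8) row by row gives the minimum $\operatorname{tr}(DMD^\top)$. This proves item 1. For (3), the minimum is $\theta^\top(\operatorname{tr}(M)I-M)\theta$. The least eigenvalue of this form is $\lambda_1+\lambda_2\in[\lambda_2,2\lambda_2]$, which proves item 2.

For the 21-state system, the minimum is
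$$J(D)=\operatorname{tr}(DMD^\top)+\operatorname{tr}(D'MD'^\top).$$
We claim that
$$J(D)\ge\tfrac15\lambda_2|D|^2. \tag{11}$$
Let $n$ be a unit eigenvector for $\lambda_1$ and $\Pi=I-nn^\top$. Then $M\succeq\lambda_2\Pi$, so $J(D)\ge\lambda_2(|D\Pi|^2+|D'\Pi|^2)$. Write $D=D\Pi+wn^\top$. We have
$$(wn^\top)'f=\big(n\cdot(u\times f)\big)w-(n\cdot u)\,w\times f,$$
and the two terms are orthogonal. Summing over an orthonormal basis of $n^\perp$ gives
$$|(wn^\top)'\Pi|^2=|n\times u|^2|w|^2+(n\cdot u)^2\big(2|w|^2-|\Pi w|^2\big)\ge|w|^2.$$
For every matrix $G$, the identity $|G[u]_\times|^2+|Gu|^2=|G|^2$ gives
$$|G'|\le|G[u]_\times|+\sqrt2\,|Gu|\le\sqrt3\,|G|.$$
Applying this to $G=D\Pi$ yields $|w|\le|D'\Pi|+\sqrt3\,|D\Pi|$. Hence
$$|D|^2=|D\Pi|^2+|w|^2\le5\big(|D\Pi|^2+|D'\Pi|^2\big),$$
which proves (11).

Conversely, $D=[\theta]_\times$ gives $D'=[u]_\times D$. Taking for $\theta$ a unit eigenvector for $\lambda_3$ yields $J(D)\le2(\lambda_1+\lambda_2)\le4\lambda_2$. This proves item 3.

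### B. Proof of Theorem 1

If all $\gamma_i$ vanish, a constant position offset is unobservable in both systems. Otherwise the equivalence follows from Lemma 1.

We use the standard Riccati theorem [11]: if $A,C$ are continuous, bounded and UO, and the weights are as in (7), then $\dot e=(A-PC^\top QC)e$ is globally exponentially stable. The error $\hat x-\Phi(X)$ satisfies this equation. Finally,
$$|\hat R-R|\le2|\hat E^\top-R|,\qquad|\hat p-p|\le|\hat x_p-x_p|+|\hat R-R|\,|p|,$$
and likewise for $v$.

### C. Proof of Lemma 2

The derivative along (1) is $H+K_a+J_\omega$. Here $K_a=(Ra)\cdot\partial_v$, and $J_\omega$ generates $R\mapsto R\exp(s[\omega]_\times)$. By (4), this sum preserves $F$ for every $(\omega,a)$. So $F$ is preserved by each of $H,K_a,J_\omega$, and also by
$$K_a'=K_aH-HK_a=(Ra)\cdot\partial_p.$$
Since $F$ is finite-dimensional, it is invariant under all right translations $R\mapsto R\Theta$.

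The operators $K_a$ commute. Their joint eigenvalues on $F$ form a finite subset of $\mathbb C^3$. Right translation rotates the index $a$, so this subset is rotation invariant and equals $\{0\}$. Thus each $K_a$ is nilpotent on $F$, and the same argument applies to $K_a'$. Every element of $F$ is therefore polynomial in $(p,v)$.

Decompose $F$ into irreducible representations under right translation. If $\iota:\mathcal V_j\to F$ is equivariant, define $h$ by $\langle h(p,v),x\rangle=\iota(x)(I,p,v)$. Then $\iota(x)=\varphi_{h,x}$. The matrix entries of the representations $\mathcal V_j$ are linearly independent, so $F\cong\bigoplus_j\mathcal P_j\otimes\mathcal V_j$. The same argument applies to the invariant subspace of functions vanishing on $\{p=\eta\}$. This proves (a).

For (b), use $H\varphi_{h,x}=\varphi_{Hh,x}$ and $K_a\varphi_{h,x}=\langle\partial_vh,R\cdot(a\otimes x)\rangle$. By linearity, for all $z\in\mathcal V_k$,
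$$\langle\pi(\partial_vh),R\cdot z\rangle=\langle\partial_vh,R\cdot\pi^*z\rangle\in F.$$
The statement for $\partial_p$ follows from $K_a'$ in the same way.

### D. Proof of Proposition 1

Each $Z_j(\eta)$ is the kernel of a matrix that is polynomial in $\eta$. Choose a generic $U$ on which all these spaces have constant dimensions $z_j$. We will shrink $U$ finitely many times.

Suppose first that $A$ does not depend on $a$. Then $K_a\varphi$ is constant for every $\varphi\in F$, and hence so is $K_a'\varphi$. For $h\in\mathcal P_j$, both Jacobians are therefore constant invariant elements of $\mathcal V_1\otimes\mathcal V_j$. They vanish for $j\ne1$ and are multiples of $I$ for $j=1$. Thus $z_j=0$ for $j\neq1$, and $Z_1(\eta)\subset\mathbb R(p-\eta)$. Either (I) holds, or $p-\eta\in\mathcal P_1$ for all $\eta\in U$. The latter gives (II) with $L=I$ and $W=\mathbb R^3$.

From now on $N\le20$. By (9),
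$$m_1\le6,\qquad m_1=6\Rightarrow m_2=0,\qquad m_1\ge4\Rightarrow m_2\le1. \tag{12}$$

We use two tools. The first is the classical description of conformal Killing fields [12, Ch. 1]. A smooth field on $\mathbb R^3$ satisfies $S(\partial h)=0$ exactly when
$$h(x)=c+\alpha x+k\times x+2(w\cdot x)x-|x|^2w \tag{13}$$
for constants $c,k,w\in\mathbb R^3$ and $\alpha\in\mathbb R$. Its curl is $2k+4w\times x$. The second tool is the following lemma.

**Lemma 3.** Let $\mathcal E$ be a finite-dimensional space of polynomial maps of $(p,v)$. Suppose that $\mathcal E_\eta=\{h\in\mathcal E:h(\eta,\cdot)\equiv0\}$ has constant positive dimension on $U$.

(a) For $\eta\in U$, $h\in\mathcal E_\eta$ and $x\in\mathbb R^3$, some $k\in\mathcal E$ satisfies $k(\eta,\cdot)=\partial_ph(\eta,\cdot)x$.

(b) For some $\eta\in U$ and $h\in\mathcal E_\eta$, we have $\partial_ph(\eta,\cdot)\not\equiv0$.

*Proof:* By constancy of rank, $h$ extends to a smooth local section $h_\eta\in\mathcal E_\eta$. Differentiating $h_\eta(\eta,v)=0$ gives $(\partial_\eta h_\eta)(\eta,v)=-\partial_ph_\eta(\eta,v)$, which proves (a). If (b) failed, derivatives of sections would be sections, so $\mathcal E_\eta$ would be locally constant. A nonzero polynomial map would then vanish on an open set. ∎

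**Step 1: $z_j=0$ for $j\ge2$.** Suppose $z_j>0$. By Lemma 3(b), choose $h\in Z_j(\eta)$ and $v_0$ such that $T(v)=\partial_ph(\eta,v)$ is nonzero at $v_0$. Let $\mathcal W\subset\mathcal V_j$ be the space of values of $\mathcal P_j$ at $(\eta,v_0)$.

By Lemma 3(a), $\mathcal W$ contains the range of $T(v_0)$, and some $k\in\mathcal P_j$ satisfies $k(\eta,v)=T(v)v_0$. Then
$$(Hh-k)(\eta,v)=T(v)(v-v_0)\not\equiv0.$$
So $h$ and $Hh-k$ are independent, and both vanish at $(\eta,v_0)$. Hence $m_j\ge2+\dim\mathcal W\ge3$. By (9), $j\ge3$ is impossible, and $j=2$ forces $m_3=0$.

Let $j=2$. If $\dim\mathcal W=1$, then $T(v_0)x=(w\cdot x)B$ with $w\neq0$ and $0\ne B\in\mathcal V_2$. Its $\mathcal V_3$ component is the harmonic part of the cubic $(w\cdot x)(x^\top Bx)$. This component vanishes by Lemma 2(b). So the irreducible polynomial $|x|^2$ divides the cubic, and hence divides $x^\top Bx$. This is impossible for nonzero traceless $B$.

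If $\dim\mathcal W\ge2$, then (9) forces $m_2=4$, $\dim\mathcal W=2$ and $m_1=m_3=0$. By Lemma 2(b), $T(v_0)$ lies in the $\mathcal V_2$ summand of $\mathcal V_1\otimes\mathcal V_2=\mathcal V_1\oplus\mathcal V_2\oplus\mathcal V_3$, and
$$T(v_0)x=[x]_\times B-B[x]_\times\qquad\text{with }0\ne B\in\mathcal W.$$
The range of this map is the tangent space to the orbit of $B$. It has dimension at least two and is orthogonal to $B$. Thus $\dim\mathcal W\ge3$, a contradiction.

If $z_1=0$, case (I) holds. Assume henceforth that $z_1>0$.

**Step 2: after shrinking $U$, every $h\in Z_1(\eta)$ with $\operatorname{curl}_vh=0$ is independent of $v$.** Every $h\in Z_1(\eta)$ has $S(\partial_vh)\in Z_2(\eta)=0$, so it has the form (13) in $v$. If its curl vanishes, then $h=f(p)v+b(p)$ with $f(\eta)=0$.

Suppose such an $h$ exists with $f\ne0$, and remove the zero set of $f$ from $U$. Suppose a remaining point $\bar\eta$ had such a field $\bar h=\bar f(p)v+\bar b(p)$ with $\bar f\ne0$. Then $f$ and $\bar f$ are independent, since $\bar f(\bar\eta)=0\neq f(\bar\eta)$. The five fields
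$$Hh,\quad h,\quad\bar h,\quad\operatorname{curl}_vHh,\quad\operatorname{curl}_v^2Hh$$
have leading terms in $v$ equal to
$$(\nabla f\cdot v)v,\quad fv,\quad\bar fv,\quad\nabla f\times v,\quad2\nabla f.$$
They are independent, so $m_1\ge5$. Also $S(\partial_vHh)\ne0$ gives $m_2\ge1$, and $\operatorname{div}_vh=3f$ gives $m_0\ge2$. The left side of (9) is then at least 22, a contradiction.

Let $\mathcal G\subset\mathcal P_1$ consist of the fields independent of $v$, and put $Y(\eta)=\mathcal G\cap Z_1(\eta)$. Since $\operatorname{curl}_v$ acts nilpotently on $Z_1(\eta)$, Step 2 gives $Y(\eta)\ne0$. Shrink $U$ so that $r=\dim\{b(\eta):b\in\mathcal G\}$ is constant. Then
$$1\le r<\dim\mathcal G. \tag{14}$$

**Step 3: all fields in $\mathcal G$ are affine.** A nonzero matrix $L$ with $S(L)=0$ satisfies
$$\operatorname{rank}L\ge2,\qquad\operatorname{range}L+\mathbb R\psi(L)=\mathbb R^3. \tag{15}$$
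Suppose such an $L$ equals $\partial_pb(\eta)$ for some $b\in Y(\eta)$. The values of $\mathcal G$ at $\eta$ include the range of $L$, by Lemma 3(a), and include $\operatorname{curl}b(\eta)=2\psi(L)$. Hence $r=3$. In particular, Lemma 3(b) shows that $m_2=0$ implies $r=3$.

Choose a basis of $\mathcal G$ whose top-degree parts are independent, and let $q_d$ count its members of degree $d$. For such a member $b$ and $0\le k\le d$, the top-degree part of $H^kb$ is $(v\cdot\partial_p)^k$ applied to that of $b$. It has bidegree $(d-k,k)$. This operation is injective on forms of degree $d$, as one sees by setting $v=p$. Therefore
$$\textstyle\sum_d(d+1)q_d\le m_1\le6. \tag{16}$$

Suppose $b\in\mathcal G$ is not affine. By (14) and (16), $m_1\ge4$, so $m_2\le1$. Then $B=S(\partial_pb)$ is constant, since otherwise $B$ and $HB$ would be independent. The field $b-Bp$ has the form (13) with $w\ne0$. So $b$, $\operatorname{curl}b$ and $\operatorname{curl}^2b$ have degrees $2$, $1$ and $0$. By (16), $m_1=6$ and $\dim\mathcal G=3$. But then $m_2=0$ and $r=3$, contradicting (14).

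**Step 4: $Y(\eta)$ is a line, of the form stated for $Z_1(\eta)$ in (II) or (III).** Let $\mathcal L$ be the space of linear parts of fields in $\mathcal G$. Then $\dim\mathcal L=q_1$, $\dim W=q_0$ and $q_0+2q_1\le m_1$. Lemma 2(b) gives $\psi(\mathcal L)\subset W$ and $S(\mathcal L)\subset\mathcal P_2$. Also $1\le\dim Y(\eta)\le q_1$.

If $\dim Y(\eta)=q_1$, then $L(p-\eta)\in\mathcal G$ for all $L\in\mathcal L$ and $\eta\in U$. Taking differences in $\eta$ shows that $W$ contains the range of every $L\in\mathcal L$. For $q_1=1$, this gives (II) for $Y$.

If $q_1=3$, then $q_0=m_2=0$. Thus $\mathcal L\subset\mathbb RI$, which is absurd.

Let $q_1=2$. Then $q_0\le2$ and $m_2\le1$, so some nonzero $L\in\mathcal L$ has $S(L)=0$. By (15), its range is not contained in $W$. Hence $\dim Y(\eta)=1$.

Let $b_i=L_ip+c_i$, $i=1,2$, be a basis of $\mathcal G$ modulo $W$, and fix $\eta_0\in U$. The vectors $b_i(\eta_0)$ are not both in $W$. Choose $x\perp W$ such that the affine functions $\alpha_i=x\cdot b_i$ do not both vanish at $\eta_0$. Near $\eta_0$, the linear part of a generator of $Y(\eta)$ is proportional to
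$$\alpha_2(\eta)L_1-\alpha_1(\eta)L_2.$$
Since $H^2b_i=L_ig\in W$, both $\alpha_i$ are constant along $g$. The affine equation
$$\alpha_2(\eta_0)\alpha_1(\eta)=\alpha_1(\eta_0)\alpha_2(\eta)$$
therefore holds on a vertical plane through $\eta_0$. On this plane, near $\eta_0$, the linear part is a fixed $L$ up to scale. Any $L'\in\mathcal L$ independent of $L$ gives (III) for $Y$.

**Step 5: $Z_1(\eta)=Y(\eta)$.** Suppose $z_1>1$. For each $\eta\in U$, apply $\operatorname{curl}_v$ repeatedly to an element of $Z_1(\eta)\setminus Y(\eta)$. Let $h_\eta$ be the last iterate outside $Y(\eta)$. By Step 2, its curl is a nonzero element $2b_\eta$ of $Y(\eta)$. By (13),
$$h_\eta=b_\eta(p)\times v+f_\eta(p)v+c_\eta(p).$$
Fix $\eta$ and write $b_\eta=L(p-\eta)$.

If $S(L)=0$, then $r=3$ by Step 3, so $\dim\mathcal G\ge4$. Apply Lemma 3(a) to the span of all $b_{\bar\eta}$, $\bar\eta\in U$. This span has dimension at least $1+\operatorname{rank}L\ge3$. It lies in the image of $\operatorname{curl}_v:\mathcal P_1\to\mathcal P_1$, while $\mathcal G$ lies in the kernel. So $m_1\ge7$, contradicting (12).

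If $S(L)\ne0$, then $m_2\ge1$. Choose $\bar\eta\in U$ with $b_\eta(\bar\eta)\ne0$, so that $b_\eta$ and $b_{\bar\eta}$ are independent. The fields $h_\eta$, $h_{\bar\eta}$ and $Hb_\eta=Lv$ have degree one in $v$. They are independent modulo $\mathcal G$, as one sees by applying first $S(\partial_v\,\cdot)$ and then $\operatorname{curl}_v$ to a relation. The field $Hh_\eta$ has quadratic part $Lv\times v+(\nabla f_\eta\cdot v)v$ in $v$. This is nonzero because its terms are orthogonal and $L$ is not scalar. Hence $m_1\ge\dim\mathcal G+4\ge6$, again contradicting (12).

### E. Proof of Theorem 2

**The motion.** We use a vertical plane with unit normal $n$. In case (III), take the plane of Proposition 1. In cases (I) and (II), take a plane through a point of $U$, and let $\Omega$ be its intersection with $U$. Its normal $n\perp g$ is arbitrary in (I), and is also chosen orthogonal to $\psi(L)$ in (II). In case (I), put $L=0$.

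Let $\eta(t)$ traverse a small circle in $\Omega$ at unit angular speed. Consider the motion
$$R=I,\quad p=\eta,\quad v=\dot\eta,\qquad\omega=0,\quad a=\ddot\eta-g.$$
We have $w^\top M(t,2\pi)w=0$ exactly when $w\cdot\ddot\eta\equiv w\cdot g$. Averaging over a period gives $w\cdot g=0$, and then $w\parallel n$. Since $M(t,2\pi)$ is continuous and periodic, $\inf_t\lambda_2>0$. By Lemma 1, the motion is UO.

**Reduction to a signed mixture.** We seek a fixed signed measure of total mass zero on solutions of (1) with these same inputs. Let $\Lambda_t(\varphi)$ be the integral of $\varphi\in F$ over their states at time $t$. We require that

1. $\Lambda_t$ annihilates every element of $F$ that vanishes on $\{p=\eta(t)\}$;
2. $\Lambda_0$ is nonzero on $F$.

These properties suffice. Put $\tilde x(t)=\Lambda_t(\Phi)$. Since the mass is zero, (4) gives $\dot{\tilde x}=A\tilde x$. For any valid output, property 1 gives $C\tilde x=\Lambda_t(C\Phi-\mathbf y)=0$.

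To see that $\tilde x$ stays away from zero, give $p$ weight two and $v$ weight one. The operator $H+K_a$ lowers weighted degree. By property 2, we can choose $\varphi\in F$ of least weighted degree for which $t\mapsto\Lambda_t(\varphi)$ is not identically zero. Then
$$\tfrac d{dt}\Lambda_t(\varphi)=\Lambda_t\big((H+K_a)\varphi\big)=0.$$
So a fixed linear function of $\tilde x$ is a nonzero constant.

**Functions to be annihilated.** Let $\eta\in\Omega$. For $\varphi\in Z_0(\eta)$, the gradient $\nabla_v\varphi$ lies in $Z_1(\eta)$. So $\varphi$ is a multiple of $v\cdot L(p-\eta)$ plus a polynomial in $p$. By Lemma 2(a) and Proposition 1, property 1 holds if $\Lambda_t$ annihilates
$$f(p),\qquad R^\top L(p-\eta(t)),\qquad v\cdot L(p-\eta(t)) \tag{17}$$
for every polynomial $f$.

**Basic mixtures.** Put
$$s(t)=\eta(t)-\eta(0)-t\dot\eta(0)-\tfrac12gt^2.$$
Both $s$ and $\dot s$ are orthogonal to $n$. For $\Theta\in\mathrm{SO}(3)$ and $c\in\mathbb R^3$, the curve
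$$X_{\Theta,c}=\big(\Theta,\ \eta+(\Theta-I)s+c,\ \dot\eta+(\Theta-I)\dot s\big)$$
solves (1) with the same inputs. For $d\in\mathbb R^3$ and $\chi\perp n$, define
$$\varrho(\Theta)=3\,d\cdot\Theta n+\frac{10}{|S(L)|^2}\,\Theta n\cdot S(L)\Theta\chi.$$
If $S(L)=0$, we take $\chi=0$ and omit the second term. Let
$$\Lambda_t^{d,\chi,c}(\varphi)=\int\varrho(\Theta)\,\varphi(X_{\Theta,c}(t))\,d\Theta.$$

Schur orthogonality for $\mathcal V_0,\mathcal V_1,\mathcal V_2$ gives
$$\begin{gathered}
\int\varrho=0,\qquad\int\varrho\,\Theta^\top=nd^\top,\\
\int\varrho\,\Theta^\top L\Theta=(d\cdot\psi(L))[n]_\times+n\chi^\top+\chi n^\top.
\end{gathered} \tag{18}$$
Moreover, for every continuous $f$,
$$\int\varrho(\Theta)f(\Theta x)\,d\Theta=0\qquad\text{whenever }x\perp n. \tag{19}$$
For $x=0$, this follows from $\int\varrho=0$. Otherwise, replace $\Theta$ by $\Theta\Theta_0$ and average over rotations $\Theta_0$ about $x$. The vector $n$ averages to zero. The matrix $n\chi^\top+\chi n^\top$ averages to an axially symmetric traceless symmetric matrix whose quadratic form vanishes at $x$. That matrix is zero, which proves (19).

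By (19), each basic mixture annihilates $f(p)$. By (18) and (19),
$$\begin{aligned}
\Lambda_t^{d,\chi,c}\big(R^\top L(p-\eta)\big)&=(d\cdot\psi(L))\,n\times s+\big(\chi\cdot s-d\cdot Ls+d\cdot Lc\big)n,\\
\Lambda_t^{d,\chi,c}\big(v\cdot L(p-\eta)\big)&=(d\cdot\psi(L))\;\dot s\cdot(n\times s).
\end{aligned} \tag{20}$$
For the second line, every term of the integrand other than $\Theta\dot s\cdot L\Theta s$ depends only on $\Theta s$ or only on $\Theta\dot s$.

**Case (I).** If $z_0=0$, property 1 is vacuous. Take the difference of two solutions whose initial states are separated by $\Phi$. If $z_0>0$, then $\mathcal P_0$ contains a nonconstant polynomial in $p$, with gradient $0\ne h\in\mathcal P_1$. Choose $c$ with $d:=h(\eta(0)+c)\ne0$, and take $\Lambda=\Lambda^{d,0,c}$. It annihilates (17) because $L=0$. Also $\Lambda_0(h\cdot Rn)=|d|^2\ne0$.

**Case (II) with $S(L)=0$.** By (15), $W=\mathbb R^3$. Since $\psi(L)\in n^\perp$ and $L\psi(L)\in\mathbb R\psi(L)$, the space $\mathbb R\psi(L)+L(n^\perp)$ has dimension at most two. Choose $d\ne0$ orthogonal to it, and take $\Lambda=\Lambda^{d,0,0}$. Both lines of (20) vanish. The function $d\cdot Rn$ belongs to $F$, and $\Lambda_0(d\cdot Rn)=|d|^2$.

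**Case (II) with $S(L)\ne0$.** There is a nonzero $d\in W$ orthogonal to $\psi(L)$. Otherwise $W$ would be the line spanned by $\psi(L)\ne0$, so $L=\psi(L)w^\top$ for some $w$. This gives $\psi(L)=\tfrac12w\times\psi(L)$, which is impossible.

Let $\chi$ be the orthogonal projection of $L^\top d$ on $n^\perp$, and take $\Lambda=\Lambda^{d,\chi,0}$. Both lines of (20) vanish, and again $\Lambda_0(d\cdot Rn)=|d|^2$.

**Case (III).** Choose a matrix $G$ with $\operatorname{tr}(LG)=0$ and $\operatorname{tr}(L'G)\ne0$. Take
$$\Lambda=\sum_{k=1}^3\big(\Lambda^{e_k,0,Ge_k}-\Lambda^{e_k,0,0}\big).$$
In (20), the terms that do not involve $c$ cancel. What remains is $\operatorname{tr}(LG)\,n=0$. Finally,
$$\Lambda_0\big((L'p+c')\cdot Rn\big)=\operatorname{tr}(L'G)\ne0.$$

Properties 1 and 2 hold in every case, which completes the proof.

## References

[1] S. Benahmed, S. Berkane and T. Hamel, "A geometric approach for pose and velocity estimation using IMU and inertial/body-frame measurements," arXiv:2504.03764, 2025.

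[2] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[3] P. van Goor, T. Hamel and R. Mahony, "Constructive equivariant observer design for inertial navigation," arXiv:2308.11124, 2023.

[4] M. Fliess and I. Kupka, "A finiteness criterion for nonlinear input-output differential systems," *SIAM J. Control and Optimization*, vol. 21, 1983.

[5] M. Wang, S. Berkane and A. Tayebi, "Nonlinear observers design for vision-aided inertial navigation systems," *IEEE Trans. Automatic Control*, vol. 67, 2022.

[6] S. Benahmed and S. Berkane, "Universal global state estimation for inertial navigation systems," *American Control Conference*, 2025.

[7] S. Berkane, "Aided inertial navigation systems: A tutorial using modern Lie group methods," arXiv:2603.07143, 2026.

[8] C. Liu and Y. Shen, "Global observer design for a class of linear observed systems on groups," arXiv:2507.18493, 2025.

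[9] P. Batista, C. Silvestre and P. Oliveira, "Sensor-based globally asymptotically stable filters for attitude estimation: Analysis, design, and performance evaluation," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[10] S. Berkane, "Uniform observability criteria for linear time-varying systems," arXiv:2610.34581, 2026.

[11] T. Hamel and C. Samson, "Position estimation from direction or range measurements," *Automatica*, vol. 82, 2017.

[12] M. Schottenloher, *A Mathematical Introduction to Conformal Field Theory*, 2nd ed., Springer, 2008.
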